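# Minimax Rates of Distributed Derivative-free Learning over a Network with Sparse Activity and Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Assaad and Zheng showed that sporadically active nodes, exchanging only noisy values of their local utilities, can maximize a smooth and strongly concave network utility with squared error $O(t^{-1/2})$ after $t$ activations per node. Their analysis takes packet loss to be independent of which nodes are active. We determine how far the guarantee extends when the loss depends on the number of active nodes, as it does under collisions, and this number is not observed. For a fixed mean load and any known reception law that treats senders symmetrically, we find the minimax error up to powers of $\log t$. Suppose, in particular, that each additional active node independently destroys each packet with probability $1-p\in(0,1)$. Then, in every network with at least $\log t$ nodes, the minimax error is
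$$\exp\Big(-(1+o(1))\sqrt{\log t/\log(1/p)}\,\log\log t\Big).$$
Thus no algorithm has a polynomial rate uniformly in the network size, however small the collision probability. The rate $t^{-1/2}$ survives under milder contention. If a receiver can decode only boundedly many packets per slot, the error in a large network does not vanish at all.

**Index Terms.** Derivative-free learning, sparse activity, packet collisions, minimax lower bound, Abel–Gontcharoff interpolation.

## I. Introduction

Consider $N$ nodes, of which $\lambda$ are active on average in each time-slot. An active node sets one scalar action, measures its local utility and broadcasts the measurement. The nodes seek to maximize the expected sum of the utilities, which depend on all the active actions and on a random environment.

The DOSP-S algorithm of Li, Assaad and Zheng [1] solves this problem without gradients. Each node estimates the global utility by dividing the utilities it receives by the reception probability $q_{\rm r}$. The squared error is $O(t^{-1/2})$, where $t$ is the mean number of activations per node. The model is intended for arbitrarily large $N$ at fixed $\lambda$.

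In [1], $q_{\rm r}$ accounts for collisions as well as other losses, and unequal reception probabilities are described as an easy extension. Collisions, however, are more frequent in crowded slots. The correct weight of a packet then depends on the number of active nodes, which the collisions themselves conceal. This paper determines the cost of that dependence.

### A. Related work

The model of [1] extends the always-active model of [2]. Cooperative zeroth-order optimization with relayed utilities is studied in [3], [4], and consensus versions in [5], [6]. The centralized exponent $1/2$ is optimal [7], [8]; see [9] for recent minimax results. None of these results covers losses that depend on a hidden activity pattern, and we know of no earlier lower bound for that case.

The closest work in technique concerns linear functionals of mixtures. Donoho and Liu [10] related their minimax risk to a modulus of continuity, and Polyanskiy and Wu [11] obtained such relations by convex duality. Proposition 1 below is an instance of that duality. In lossy population recovery [11], [12], counts are thinned at a constant rate. Here the thinning rate depends on the hidden count, and the observations depend on actions chosen adaptively by many nodes.

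We also use the multipacket reception model of [13], Gontcharoff's bound for iterated integrals [14], multilevel telescoping [15], and the observation of [8] that actions near the optimum can be uninformative.

### B. Our contribution

We show that learning the optimum is governed by a counting problem: estimating the number $J$ of other active nodes, with small bias, from the number of packets received. Theorems 1 and 2 express the minimax error through the modulus of this counting problem, up to powers of $\log t$. They treat both the error $R$ of the final iterate, which is the criterion of [1], and the average error $\widehat R$ of the actions performed.

Theorem 3 evaluates the modulus. Table I summarizes it, with $\rho_j$ the probability that a packet arrives when $J=j$. In the first three rows, packets arrive independently given $J$ and $\rho_j$ is nonincreasing. All rows assume fixed $\lambda$ and Assumptions 1–4.

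**Table I. Minimax errors**

| Reception law | $R$ | $\widehat R$ | Range of the lower bound |
|---|---|---|---|
| $\rho_j\ge c_0j^{-s}$, $s<1$ | $t^{-1/2}$ | $t^{-1/2}$ | all $N$ |
| $\rho_j=\rho_1j^{-s}$, $s\ge1$ | $t^{-\min\{1/2,\,2/(1+s)\}+o(1)}$ | $t^{-2/(3+s)+o(1)}$ | $N\ge\log t$, along a sequence of horizons |
| $\rho_j=\rho_1p^{j-1}$, $0<p<1$ | $e^{-(1+o(1))\sqrt{\log t/\log(1/p)}\log\log t}$ | the same | $N\ge\log t$ |
| at most $m_0$ packets per slot | constant | constant | all large $N$ |

These results do not contradict [1], whose proof uses reception that is independent of the activity pattern. They show that a constant *marginal* reception probability cannot replace this independence. For $N$ exponentially large in $t$, the lower bounds hold even if packets carry the sender's entire past (Proposition 2).

Section II gives the model and Section III two examples. Sections IV and V present the algorithms and the lower bound. Section VI derives the rates, Section VII illustrates them, and Section VIII concludes. The longer proofs are in the Appendix.

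## II. System Model and Assumptions

### A. Network model

**Assumption 1.** The load $\lambda>0$ is fixed and $N\ge\max\{2,2\lambda\}$. The activity indicators $\delta_{i,k}$ are i.i.d. Bernoulli variables with mean $q_{\rm a}=\lambda/N$.

The horizon is $K$ slots, and $t=q_{\rm a}K\ge4$. An active node $i$ receives packets from a subset $\mathcal I^{(i,k)}$ of the other active nodes.

**Assumption 2.** There is a *reception law* $(P_{j,m})_{0\le m\le j}$, independent of $N$, with the following property. Given $\boldsymbol\delta_k$, if $i$ and exactly $j$ other nodes are active, then $\mathcal I^{(i,k)}$ has size $m$ with probability $P_{j,m}$ and is uniform among the subsets of that size. The pairs $(\boldsymbol\delta_k,(\mathcal I^{(i,k)})_i)$ are i.i.d. over $k$. Different receivers may be dependent.

Write $J$ for the number of other active nodes and $M$ for the number of packets received, both from the viewpoint of an active node. Thus $J\sim\mathrm{Bin}(N-1,q_{\rm a})$. Put
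$$\pi_j=\mathbb P(J=j),\qquad \bar\lambda=\mathbb EJ\in[\lambda/2,\lambda].$$
Every ordered pair of active nodes has the same marginal reception probability $q_{\rm r}=\mathbb EM/\mathbb EJ$.

We call the law *binomial* if $M\sim\mathrm{Bin}(j,\rho_j)$ given $J=j$, where $1\ge\rho_1\ge\rho_2\ge\dots>0$. The analysis of [1] covers constant $\rho_j$.

### B. Utility functions

Actions lie in $[-1,1]$. An active node has utility $u_i(\boldsymbol a,\boldsymbol\delta,\mathbf S)$, which depends only on the active coordinates of $\boldsymbol a$. Inactive nodes have utility zero. An active node observes $\widetilde u_{i,k}=u_i+\eta_{i,k}$.

The states $\mathbf S_k$ are i.i.d. The noises $\eta_{i,k}$ are independent and centered, with variance at most $1$. States, noises and network variables are mutually independent. Define
$$g_i=\mathbb E_{\mathbf S}u_i,\qquad G=\sum_i g_i,\qquad F(\boldsymbol a)=\mathbb E_{\boldsymbol\delta}G(\boldsymbol a,\boldsymbol\delta).$$

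**Assumption 3.** We have $\mathbb E_{\mathbf S}u_i^2\le1$, and $u_i$ is $L_{\mathbf S}$-Lipschitz in $\boldsymbol a$ with $\mathbb EL_{\mathbf S}^2\le1$. The functions $g_i$ and $G$ are $C^2$ in $\boldsymbol a$, with all second partial derivatives bounded by $1$ in absolute value.

**Assumption 4.** The function $F$ is strictly concave and has a stationary point $\boldsymbol a^*\in[-\frac12,\frac12]^N$. For a fixed $\mu\in(0,\frac18]$ and all $\boldsymbol a$,
$$(\boldsymbol a-\boldsymbol a^*)^T\nabla F(\boldsymbol a)\le-\mu q_{\rm a}\|\boldsymbol a-\boldsymbol a^*\|^2 .$$

**Remark 1.** These are the utility assumptions of [1] with normalized constants. We have added independence of the noises, a second-moment bound, a fixed margin for $\boldsymbol a^*$, and smoothness of each $g_i$. The last is needed only for Algorithm 2. The additions make the lower bounds stronger. The factor $q_{\rm a}$ is unavoidable, since $|\partial_i^2F|\le q_{\rm a}$.

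### C. Problem formulation

In slot $k$, node $i$ observes $\delta_{i,k}$. If it is active, it also observes $\widetilde u_{i,k}$, the set $\mathcal I^{(i,k)}$, and $\widetilde u_{l,k}$ for $l\in\mathcal I^{(i,k)}$.

A *strategy* selects the action $\widehat a_{i,k}$, to be performed if $i$ is active, from the earlier observations of $i$ and an independent random seed. It selects a final output $a_{i,K+1}\in[-1,1]$ in the same way. The seed may be shared, and the nodes know $N,K,\lambda,\mu$ and the reception law. Define
$$R=\inf\sup\frac1N\mathbb E\|\boldsymbol a_{K+1}-\boldsymbol a^*\|^2,\qquad \widehat R=\inf\sup\frac1{NK}\sum_{k=1}^K\mathbb E\|\widehat{\boldsymbol a}_k-\boldsymbol a^*\|^2 .$$
The infima range over strategies. The suprema range over utilities and state distributions satisfying Assumptions 3 and 4.

Assumptions 1–4 hold throughout. Unless stated otherwise, $c,C>0$ depend only on $\lambda$ and $\mu$.

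## III. Motivating Example

Take a wireless network with Rayleigh fading, as in the power control example of [1]. Suppose that utility packets are sent at unit power on separate subbands, with leakage factor $\xi>0$ between subbands. A packet is decoded if its signal-to-interference-plus-noise ratio exceeds $\tau$.

With independent unit-mean exponential gains and noise power $\sigma^2$, the reception law is binomial, with
$$\rho_j=\rho_1p^{j-1},\qquad \rho_1=e^{-\tau\sigma^2},\qquad p=(1+\tau\xi)^{-1}.$$
The marginal reception probability is
$$q_{\rm r}=\rho_1\big(1-q_{\rm a}(1-p)\big)^{N-2}\ge\rho_1\big(1-\lambda(1-p)\big).$$
It can be arbitrarily close to $1$, yet the third row of Table I applies.

Alternatively, let each sender choose one of $m_0$ subchannels at random, and let a packet be decoded only if it is alone there. Then $M\le m_0$, and the last row applies.

## IV. Learning with Count-dependent Weights

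### A. Estimation of the global utility

Let $\bar u_{i,k}$ be the average of the utilities received by node $i$, or zero if there are none. For a function $v$ with $v(0)=0$, consider
$$\widetilde f_{i,k}=\widetilde u_{i,k}+v(|\mathcal I^{(i,k)}|)\,\bar u_{i,k}.\tag{1}$$
The estimator of [1] is the case $v(m)=m/q_{\rm r}$. In general, $v(M)$ serves as an estimate of $J$. Define
$$B(v)=\mathbb E\big|\mathbb E[v(M)\mid J]-J\big|,\qquad \|v\|^2=\mathbb E\,v(M)^2,$$
$$\omega(x)=\min_{v(0)=0}\{B(v)+x\|v\|\},\qquad x>0.$$
This is a finite-dimensional convex problem. It is coercive in the values $v(m)$ with $\mathbb P(M=m)>0$, so it has a minimizer $v_x$. Below, $0/0=0$.

**Proposition 1.** We have
$$\omega(x)=\max\big\{\mathbb E[Jw_J]:\ |w_j|\le1,\ \chi(w)\le x\big\},\qquad \chi(w)^2=\sum_{m\ge1}\frac{\big(\mathbb E[w_J\mathbf 1_{M=m}]\big)^2}{\mathbb P(M=m)}.\tag{2}$$
The function $\omega$ is continuous and nondecreasing, and $\bar\lambda x\le\omega(x)\le\bar\lambda$ for $x\le1$.

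*Proof.* Write $B(v)=\max_{|w_j|\le1}\mathbb E[w_J(J-v(M))]$. The objective is continuous, convex in $v$ and affine in $w$, and $w$ ranges over a compact cube. The minimax theorem [16] therefore allows the two optimizations to be exchanged. By Cauchy–Schwarz, the infimum of $x\|v\|-\mathbb E[w_Jv(M)]$ is $0$ if $\chi(w)\le x$, and $-\infty$ otherwise. This proves (2).

As a minimum of nondecreasing affine functions, $\omega$ is nondecreasing and concave, hence continuous. The last two bounds follow from $w\equiv x$ and $v\equiv0$. ∎

The minimax errors will be expressed through
$$\widehat\Psi=\min_{t^{-1/2}\le x\le1}\Big\{\omega(x)^2+\frac1{x^2t}\Big\},\qquad \Psi=\max_{t^{-1/2}\le x\le1}\frac{\omega(x)^2}{x\sqrt t}.\tag{3}$$

### B. Learning algorithms

Both algorithms start from $\boldsymbol a_1=0$ and use independent uniform signs $\Phi_{i,k}$. Node $i$ sets $\widehat a_{i,k}=a_{i,k}+\gamma_k\Phi_{i,k}$ and updates
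$$a_{i,k+1}=\mathrm{Proj}_{[-1/2,1/2]}\Big(a_{i,k}+\frac{2\,\widehat g_{i,k}}{\mu q_{\rm a}(k+1)}\Big),\tag{4}$$
where $\widehat g_{i,k}=0$ if it is inactive.

**Algorithm 1.** Let $v=v_x$, where $x$ attains $\widehat\Psi$, and put $y_k=(1+\|v\|)/\sqrt{q_{\rm a}k}$. In slot $k$:

1. Use the radius $\gamma_k=\frac12\min\{1,\sqrt{y_k}\}$.
2. If active, compute (1) and apply (4) with $\widehat g_{i,k}=\Phi_{i,k}\widetilde f_{i,k}/\gamma_k$.

This is DOSP-S with a new weight and new step-sizes. When only the final output matters, it is better to estimate the small but noisy corrections for crowded slots with larger perturbations.

**Algorithm 2.** Put $H=\lfloor\log_2\sqrt t\rfloor$. For $0\le h\le H$, let $x_h=2^{-h}$, $v^h=v_{x_h}$ and $\Gamma_h=\frac12\sqrt{x_H/x_h}$. Take $v^0=0$, which is allowed because $\omega(1)=\bar\lambda$. In slot $k$:

1. Draw a common uniform $h\in\{0,\dots,H\}$ from the seed, and use $\gamma_k=\Gamma_h$.
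2. If active, put $U=\widetilde u_{i,k}$ when $h=0$, and $U=(v^h-v^{h-1})(|\mathcal I^{(i,k)}|)\,\bar u_{i,k}$ otherwise.
3. Apply (4) with $\widehat g_{i,k}=(H+1)\Phi_{i,k}U/\Gamma_h$.

**Theorem 1.** For every reception law,
$$\widehat R\le C\widehat\Psi,\qquad R\le C\min\{\widehat\Psi,\ \Psi\log^4t\}.$$

*Proof.* See Appendix A. ∎

## V. Lower Bound

A sequence $w$ with small $\chi(w)$ describes an effect on the utilities that nearly cancels once the hidden $J$ is averaged out. The next lemma turns such a sequence into a hard instance. The instance also prevents the nodes with unknown optima from receiving messages encoded in the actions of others.

**Lemma 1.** Let $n\ge\lambda$ be an integer and let $|w_j|\le1$. Put
$$\Lambda=\mathbb E[Jw_J\mathbf 1_{J\le n}],\qquad X^2=\sum_{m\ge1}\frac{\big(\mathbb E[w_J\mathbf 1_{J\le n,\,M=m}]\big)^2}{\mathbb P(J\le n,\,M=m)},$$
and suppose that $\Lambda>0$.

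(i) If $\gamma\in(0,1]$ and $tX^2\gamma^4\le8$, then $R\ge\gamma^2\Lambda^2/(4608n^3)$.

(ii) If $tX^2\Lambda^2\le32n^2$, then $\widehat R\ge\Lambda^2/(4608n^3)$.

*Proof.* See Appendix B. ∎

**Theorem 2.** For every reception law,
$$\widehat R\ge\frac{c\,\widehat\Psi}{\log^3t},\qquad R\ge\frac{c\,\Psi}{\log^3t}.$$

*Proof.* See Appendix C. We truncate a maximizer of (2) at $n=O(\log t)$ and apply Lemma 1. ∎

Longer packets do not restore a guarantee that is uniform in $N$.

**Proposition 2.** Suppose that each packet of slot $k$ also carries everything its sender observed before slot $k$. Then the lower bounds of Lemma 1 and Theorem 2 hold after subtracting $3\lambda te^{\lambda t}/N$.

*Proof.* See Appendix D. ∎

## VI. Convergence Rate

For a binomial law, $\mathbb E[\binom Mr\mid J=j]=\binom jr\rho_j^r$. This leads to the unit lower triangular matrix
$$T_{j,r}=\binom jr\Big(\frac{\rho_j}{\rho_r}\Big)^r,\qquad1\le r\le j,$$
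and to the numbers $b_1,b_2,\dots$ determined by
$$\sum_{r=1}^jT_{j,r}b_r=j\qquad(j\ge1).\tag{5}$$
Monotonicity of $\rho_j$ keeps the entries of $T^{-1}$ exponential in size. They are therefore negligible on the factorial scale of the tail of $J$.

**Lemma 2.** For every binomial law, $|(T^{-1})_{r,m}|\le\binom rm2^{r-m}$. In particular, $|b_r|\le r3^r$.

**Lemma 3.** For every binomial law, every $n\ge1$ and every $x>0$,
$$\omega(x)\le\frac{C^n}{n!}+x\sum_{r=1}^n\frac{C^r}{\sqrt{\rho_r^r\,r!}}.\tag{6}$$
If $N\ge2n$ and $\xi_n^2=(\lambda\rho_n)^n/n!$, then
$$\omega(\xi_n)\ge c^n|b_n|/n!.\tag{7}$$

*Proof of Lemmas 2 and 3.* See Appendix E. ∎

**Theorem 3.** In the following statements, constants and $o(1)$ terms may depend on $\lambda$, $\mu$ and the reception law, but not on $N$.

(a) If the law is binomial and $\rho_j\ge c_0j^{-s}$ with $c_0>0$ and $s<1$, then $R$ and $\widehat R$ are $\Theta(t^{-1/2})$.

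(b) If the law is binomial and $\rho_j=\rho_1j^{-s}$ with $s\ge1$, then
$$R\le t^{-\min\{1/2,\,2/(1+s)\}+o(1)},\qquad\widehat R\le t^{-2/(3+s)+o(1)}.$$
Neither exponent can be improved. For each bound there is a sequence $t_\ell\to\infty$ such that the reverse inequality holds for $t\in[t_\ell,2t_\ell]$ and $N\ge\log t$.

(c) If the law is binomial and $\rho_j=\rho_1p^{j-1}$ with $0<p<1$, then as $t\to\infty$ with $N\ge\log t$, both $R$ and $\widehat R$ equal
$$\exp\Big(-(1+o(1))\sqrt{\frac{\log t}{\log(1/p)}}\,\log\log t\Big).$$

(d) If $P_{j,m}=0$ whenever $m>m_0$, then there are $c>0$ and $N_1$ such that $R,\widehat R\ge c$ for all $N\ge N_1$ and all $t$.

*Proof.* See Appendix F. ∎

**Remark 2.** Among power laws, the exponent $1/2$ is lost beyond $s=1$ for the performed actions, but only beyond $s=3$ for the final output.

**Remark 3.** For a binomial law and *fixed* $N$, the weight (14) with $n=N-1$ has $B(v)=0$. The rate $t^{-1/2}$ then returns eventually, with a constant depending on $N$. The condition $N\ge\log t$ covers all horizons $t\le e^N$.

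**Remark 4.** The slowdown in (b) and (c) is caused by hiding $J$. If $J$ were observed, one could replace $v(M)$ by $M/\rho_J$. This weight is unbiased, and its second moment is at most $\mathbb E[J^2+J/\rho_J]$, which is bounded uniformly in $N$ in both cases. The analysis of Algorithm 1 then gives $O(t^{-1/2})$.

## VII. Numerical Illustration

The following values are computed directly, without simulation.

For $\rho_j=2^{1-j}$, the equations $\mathbb E[v(M)\mid J=j]=j$ have a unique solution, which begins
$$v(1),\dots,v(5)=1,\ 6,\ 111,\ 10140,\ 3777005.$$
Crowded slots can be accounted for only through enormous weights on rare observations.

Next, let the $J$ senders choose between two subchannels. One sender always gives $M=1$. Three senders give $M=1$ with probability $3/4$, and $M=0$ otherwise. Unbiasedness would require both $v(1)=1$ and $v(1)=4$. Hence every weight has $B(v)\ge3\min\{\pi_1,\frac34\pi_3\}$. For the values $N=50$ and $q_{\rm a}=0.05$ used in [1], this exceeds $0.48$.

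## VIII. Conclusion

For smooth, strongly concave utilities and a fixed load, the modulus $\omega$ determines the minimax error of learning by utility exchange up to logarithmic factors. A count-dependent weight extends the rate of [1] to mild contention. Under independent collisions, no strategy attains a polynomial rate uniformly in the network size, whereas observing the number of active nodes restores $t^{-1/2}$. We have not determined the dependence on $\lambda$, or whether the lower bounds in Theorem 3(b) hold at every large horizon.

## Appendix

Let $n_t$ be the least integer $n\ge\lambda$ such that
$$\mathbb E[J^2\mathbf 1_{J>n}]\le\min\{1,\lambda\}/(4t).\tag{8}$$
The left side is at most $e^{-n}\mathbb Ee^{2J}\le e^{7\lambda-n}$, so $n_t\le C\log t$.

For $N\ge2n$, put $\pi_*=\min_{1\le j\le n}\pi_j$. For $j\le n$ we have $\binom{N-1}j\ge(N/2)^j/j!$, and $(1-q_{\rm a})^N\ge4^{-\lambda}$. Hence
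$$c^n/n!\le\pi_*\le\lambda^n/n!.\tag{9}$$

### A. Proof of Theorem 1

Let $D_k=N^{-1}\mathbb E\|\boldsymbol a_k-\boldsymbol a^*\|^2\le1$. Suppose that, conditionally on the past,
$$|\mathbb E\widehat g_{i,k}-\partial_iF(\boldsymbol a_k)|\le q_{\rm a}\varepsilon_k,\qquad\mathbb E\widehat g_{i,k}^2\le q_{\rm a}\sigma_k^2 .$$
The projection does not increase the distance to $\boldsymbol a^*$. Expand (4), and use Assumption 4 together with $2\varepsilon_k\sqrt{D_k}\le\mu D_k+\varepsilon_k^2/\mu$. This gives
$$D_{k+1}\le\frac{k-1}{k+1}D_k+\frac{2\varepsilon_k^2}{\mu^2(k+1)}+\frac{4\sigma_k^2}{\mu^2q_{\rm a}(k+1)^2}.$$
Multiplying by $k(k+1)$ and summing,
$$D_{k+1}\le\frac C{k^2}\sum_{l=1}^k\Big(l\varepsilon_l^2+\frac{\sigma_l^2}{q_{\rm a}}\Big).\tag{10}$$

Fix a pattern in which $i$ and $j$ other nodes are active, and let $g$ be a $C^2$ function of their actions. The quantity $\gamma^{-1}\mathbb E[\Phi_ig(\boldsymbol a+\gamma\boldsymbol\Phi)]$ is an average of $\partial_ig$ over points within sup-distance $\gamma$ of $\boldsymbol a$. Its absolute value is therefore at most $1$ if $g$ is $1$-Lipschitz. If the second partial derivatives of $g$ are bounded by $1$, then
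$$\big|\gamma^{-1}\mathbb E[\Phi_ig(\boldsymbol a+\gamma\boldsymbol\Phi)]-\partial_ig(\boldsymbol a)\big|\le(j+1)\gamma.\tag{11}$$
Let $\bar g$ be the average of $g_l$ over the other active nodes, or zero if $j=0$. It has both properties. Also $G=g_i+j\bar g$ and $\partial_iF=q_{\rm a}\mathbb E[\partial_iG\mid\delta_i=1]$. Given the actions and the network variables, $\widetilde u_{i,k}$ and $\bar u_{i,k}$ have second moments at most $2$.

*1) Algorithm 1.* Given the pattern and the actions, (1) has mean
$$G+\big(\mathbb E[v(M)\mid J=j]-j\big)\bar g .$$
We may thus take $\varepsilon_k=(\lambda+1)\gamma_k+B(v)$ and $\sigma_k^2=2(1+\|v\|)^2/\gamma_k^2$.

We have $\gamma_k^2\le y_k$ and $\sigma_k^2/q_{\rm a}\le8k(y_k+y_k^2)$. Hence (10) and $D_{k+1}\le1$ give $D_{k+1}\le C(B(v)^2+y_k)$. The error of $\widehat{\boldsymbol a}_k$ is $D_k+\gamma_k^2$. Since $D_1\le y_1$ and $\sum_{k\le K}y_k\le2Ky_K$, both criteria are at most $C(B(v)^2+y_K)$.

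Finally, $B(v)\le\omega(x)$, and $1+\|v\|\le C\omega(x)/x$ by Proposition 1. Thus $y_K\le C\omega(x)/(x\sqrt t)\le C\widehat\Psi$, and both criteria are at most $C\widehat\Psi$.

*2) Algorithm 2.* Write $\omega_h=\omega(x_h)$ and $d_h=\mathbb E[(v^h-v^{h-1})(M)\mid J]$. Note that $t^{-1/2}\le x_H<2t^{-1/2}$. For $1\le h\le H$,
$$\mathbb E|d_h|\le2\omega_{h-1},\qquad\|v^h-v^{h-1}\|\le\frac{3\omega_{h-1}}{x_{h-1}},\qquad\omega_{h-1}^2\le\Psi x_{h-1}\sqrt t\le\frac\Psi{\Gamma_h^2}.$$
Splitting at $J=n_t$, and using (8) and Cauchy–Schwarz, we obtain
$$\mathbb E[(J+1)|d_h|]\le(2n_t+5)\omega_{h-1}.$$
We also have $B(v^H)^2\le2\Psi$ and $\Psi\ge\bar\lambda^2t^{-1/2}$.

The $d_h$ sum to $\mathbb E[v^H(M)\mid J]$. Applying (11) to $g_i$ at level $0$ and to $\bar g$ at the other levels, we may take
$$\varepsilon_k=B(v^H)+(\lambda+1)\Gamma_0+(2n_t+5)\sum_{h=1}^H\Gamma_h\omega_{h-1}\le C\sqrt\Psi\log^2t .$$
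Since $x_{h-1}\Gamma_h^2=x_H/2$, we may also take
$$\sigma_k^2=2(H+1)\Big(\frac1{\Gamma_0^2}+\sum_{h=1}^H\frac{9\omega_{h-1}^2}{x_{h-1}^2\Gamma_h^2}\Big)\le Ct\,\Psi\log^2t .$$
Now (10) gives $D_{K+1}\le C\Psi\log^4t$. ∎

### B. Proof of Lemma 1

*1) The instance.* Call $N_0=\lceil N/(2n)\rceil$ of the nodes *actors* and the others *sensors*. Note that $N_0-1\le(N-1)/(2n)$. Given that a particular actor is active, let $E$ be the event that no other actor is. The union bound gives
$$\zeta:=\mathbb P(E)\ge\tfrac12,\qquad\tau_j:=\mathbb P(E\mid J=j)\ge\tfrac12\quad\text{for }j\le\min\{n,N-1\}.$$
Put $\kappa_j=w_j/(2\tau_j)$ for these $j$, and $\kappa_j=0$ otherwise. Then $|\kappa_j|\le1$.

Let $\mathbf S$ be uniform on $[0,1]$. For $|\vartheta|\le\frac14$, let $Y(\vartheta,\mathbf S)$ be the $\mathbf S$-quantile of the density $(1+\vartheta y)/2$ on $[-1,1]$. Then
$$\mathbb EY=\frac\vartheta3,\qquad\partial_\vartheta Y=\frac{1-Y^2}{2(1+\vartheta Y)}\in[0,1].$$
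Put $\varphi(a)=\gamma^2\sin(a/\gamma)/(4n)$, with $\gamma=1$ in case (ii). Assign a sign $\theta_i$ to each actor, and define the utilities as follows.

- If no actor is active, each active sensor $l$ has $u_l=-a_l^2/4$.
- If exactly one actor $i$ is active, together with $j$ sensors, then $u_i=-a_i^2/4$. Each of these sensors has $u_l=Y(\theta_i\kappa_j\varphi(a_i),\mathbf S)$.
- If several actors are active, all utilities are zero.

The utilities are bounded by $1$ and are $1$-Lipschitz. The second partial derivatives of each $g_l$ and of $G$ are bounded by $\frac12+\frac1{12}$. So Assumption 3 holds.

Since $\mathbb E[J\kappa_J\mathbf 1_E]=\Lambda/2$,
$$\frac{F(\boldsymbol a)}{q_{\rm a}}=\sum_{\text{actors }i}\Big(-\frac{\zeta a_i^2}4+\frac{\theta_i\Lambda\varphi(a_i)}6\Big)-\sum_{\text{sensors }l}\frac{(1-q_{\rm a})\zeta a_l^2}4 .$$
Each sensor term has second derivative at most $-\frac18$. Since $\Lambda\le n$, each actor term has second derivative in $[-1,-\frac16]$. Its slope at zero is $\theta_i\Lambda\gamma/(24n)$. As $\varphi$ is odd, its maximizer is $\theta_i\Delta$, where
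$$\frac{\Lambda\gamma}{24n}\le\Delta\le\frac{\Lambda\gamma}{4n}\le\frac14 .\tag{12}$$
So Assumption 4 holds.

*2) Information available to an actor.* Whenever actor $i$ is active, the utilities depend on no other action and on no other sign. The law of its observations therefore depends only on $\theta_i$. In each such slot, reveal to it also the additive noises and whether $E$ occurs. Let $\mathbb P_\pm$ be the laws of its enlarged record, including the seed.

A slot is informative only if $i$ is active, $E$ occurs and $M=m\ge1$. In that case the set of senders is a uniform $m$-set of sensors, independent of $J$. All received utilities equal one value $Y$. The density of $Y$ is affine in its parameter, so averaging over $J$ gives the density $(1+\theta_i\vartheta y)/2$, where
$$\vartheta=\bar\kappa_m\varphi(\widehat a_{i,k}),\qquad\bar\kappa_m=\mathbb E[\kappa_J\mid E,M=m].$$
The Kullback–Leibler divergence between the two densities is at most their $\chi^2$-divergence, which is at most $2\vartheta^2$.

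Given $J$, the event $E$ is independent of $M$. Therefore
$$\mathbb P(E,M=m)\,\bar\kappa_m=\tfrac12\mathbb E[w_J\mathbf 1_{J\le n,\,M=m}],\qquad\mathbb P(E,M=m)\ge\tfrac12\mathbb P(J\le n,\,M=m).$$
It follows that $\sum_{m\ge1}\mathbb P(E,M=m)\bar\kappa_m^2\le X^2/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le tX^2\cdot\frac1K\sum_{k=1}^K\mathbb E_+\varphi(\widehat a_{i,k})^2.\tag{13}$$

*3) Testing.* If this divergence is at most $\frac12$, Pinsker's inequality bounds the total variation distance by $\frac12$. A wrong sign costs at least $\Delta^2$. Hence every estimate of $\theta_i\Delta$ from the record has mean squared error at least $\Delta^2/4$, averaged over $\theta_i$.

In case (i), (13) is at most $tX^2\gamma^4/16\le\frac12$.

In case (ii), suppose first that $K^{-1}\sum_k\mathbb E_+(\widehat a_{i,k}-\Delta)^2\ge\Delta^2$. Then the error averaged over $\theta_i$ is already at least $\Delta^2/2$. Otherwise,
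$$K^{-1}\sum_k\mathbb E_+\widehat a_{i,k}^2\le4\Delta^2\le\Lambda^2/(4n^2).$$
Since $|\varphi(a)|\le|a|/(4n)$, (13) is then at most $tX^2\Lambda^2/(64n^4)\le\frac12$. The testing bound applies to every $\widehat a_{i,k}$.

Average over independent uniform signs and sum over the actors. In both cases the risk is at least $(N_0/N)\Delta^2/4\ge\Delta^2/(8n)$. The claim follows from (12). ∎

### C. Proof of Theorem 2

Fix $x\in[t^{-1/2},1]$, take a maximizer $w$ in (2), and let $n=n_t$. By (8) and Proposition 1,
$$\mathbb E[J\mathbf 1_{J>n}]\le\omega(x)/2,\qquad\mathbb P(J>n)\le x^2/4 .$$
Thus $\omega(x)/2\le\Lambda\le3\omega(x)/2$.

To bound $X$, put $p_m^-=\mathbb P(J\le n,M=m)$, $p_m^+=\mathbb P(J>n,M=m)$ and $e_m=\mathbb E[w_J\mathbf 1_{M=m}]$. If $p_m^-<p_m^+$, the $m$th term of $X^2$ is at most $p_m^-\le p_m^+$. Otherwise it is at most
$$\frac{2(|e_m|+p_m^+)^2}{\mathbb P(M=m)}\le\frac{4e_m^2}{\mathbb P(M=m)}+4p_m^+ .$$
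Hence $X^2\le4\chi(w)^2+4\mathbb P(J>n)\le5x^2$.

Lemma 1(i) with $\gamma^2=1/(x\sqrt t)$ gives $R\ge c\,\omega(x)^2/(x\sqrt t\,n^3)$. Maximizing over $x$ proves the bound on $R$.

By Proposition 1 and continuity, some $x\in[t^{-1/2},1]$ satisfies $\omega(x)x\sqrt t=\bar\lambda$. For this $x$, we have $tX^2\Lambda^2\le\frac{45}4\bar\lambda^2\le32n^2$ and $\widehat\Psi\le(1+\bar\lambda^{-2})\omega(x)^2$. Lemma 1(ii) proves the bound on $\widehat R$. ∎

### D. Proof of Proposition 2

Use the instance of Appendix B. Fix an actor $i$ and the signs of the other actors.

Let $Z_1=\{i\}$. If some member of $Z_k$ is active in slot $k$, form $Z_{k+1}$ by adding all nodes active in that slot. Otherwise let $Z_{k+1}=Z_k$. Then $\mathbb E|Z_{k+1}|\le(1+\lambda q_{\rm a})\mathbb E|Z_k|$, so $\mathbb E|Z_k|\le e^{\lambda t}$ for $k\le K$.

Let $L$ be the event that $i$ and another member of $Z_k$ are both active in some slot $k\le K$. Then
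$$\mathbb P(L)\le Kq_{\rm a}^2e^{\lambda t}=\lambda te^{\lambda t}/N.$$

Consider a modified execution with the same randomness. Whenever $i$ is active, the other active nodes send their packets as usual, but record the slot as if they had been inactive. Outside $L$, induction on $k$ shows that $i$ and all nodes outside $Z_k$ have the same records before slot $k$ in both executions. Squared errors are at most $9/4$, so the risks of $i$ in the two executions differ by at most $3\mathbb P(L)$.

In the modified execution, the records of the other nodes are determined by the seed, the other signs, the activity times of $i$, and the randomness of the slots in which $i$ is inactive. Reveal that randomness to $i$ after each such slot. Its law does not depend on $\theta_i$, and it lets $i$ compute all the additional packet contents. Hence (13) and the testing argument hold in the modified execution. Averaging over actors and signs proves the claim for Lemma 1, and Appendix C carries it over to Theorem 2. ∎

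### E. Proofs of Lemmas 2 and 3

*1) Proof of Lemma 2.* The sequence $z_j=1/\rho_j$ is nondecreasing. Fix $m$, and define the Gontcharoff polynomials
$$A_0=1,\qquad A_d(y)=\int_{z_{m+d}}^yA_{d-1}(y')\,dy'.$$
Expanding $A_{j-m}$ about $0$ and evaluating at $z_j$ gives
$$\sum_{r=m}^jA_{r-m}(0)\frac{z_j^{j-r}}{(j-r)!}=\mathbf 1_{j=m}.$$
After multiplication by $j!\,z_m^m/(m!\,z_j^j)$, this says that
$$(T^{-1})_{r,m}=\frac{r!\,z_m^m}{m!\,z_r^r}A_{r-m}(0).$$

We claim that $|A_d(y)|\le(|y-z_{m+d}|+z_{m+d}-z_m)^d/d!$, which is the bound of [14]. By monotonicity,
$$|y'-z_{m+d-1}|+z_{m+d-1}\le|y'-z_{m+d}|+z_{m+d},$$
so the claim follows by induction and integration. In particular, $|A_{r-m}(0)|\le(2z_r)^{r-m}/(r-m)!$. Since $z_m\le z_r$, the bound on $T^{-1}$ follows. Finally, $|b_r|\le\sum_mm\,|(T^{-1})_{r,m}|\le r3^r$.

*2) Proof of (6).* Take
$$v(m)=\sum_{r=1}^nb_r\rho_r^{-r}\binom mr.\tag{14}$$
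By (5), $j-\mathbb E[v(M)\mid J=j]=\sum_{n<r\le j}T_{j,r}b_r$. We have $T_{j,r}\le\binom jr$ and $\mathbb E\binom Jr\le\lambda^r/r!$. Hence
$$B(v)\le\sum_{r>n}\frac{r(3\lambda)^r}{r!}\le\frac{C^n}{n!}.$$
Counting pairs of $r$-subsets by their union gives $\binom Mr^2\le\sum_{h\ge r}3^h\binom Mh$. For $h\ge r$, monotonicity gives $\mathbb E\binom Mh=\mathbb E[\binom Jh\rho_J^h]\le\rho_r^r\lambda^h/h!$. Therefore
$$\mathbb E\Big[\binom Mr^2\Big]\le e^{3\lambda}\frac{(3\lambda\rho_r)^r}{r!}.$$
The triangle inequality for $\|v\|$ now yields (6).

*3) Proof of (7).* Put $w_j=3^{-n}\pi_*(T^{-1})_{n,j}/\pi_j$ for $1\le j\le n$, and $w_j=0$ otherwise. Lemma 2 gives $|w_j|\le1$. By the definitions of $T$ and $b_n$,
$$\mathbb E[Jw_J]=3^{-n}\pi_*b_n,\qquad\mathbb E\Big[w_J\binom Mr\Big]=3^{-n}\pi_*\rho_n^n\mathbf 1_{r=n}\quad(r\ge1).$$
The identity $\mathbf 1_{M=m}=\sum_{r\ge m}(-1)^{r-m}\binom rm\binom Mr$ then gives
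$$\big|\mathbb E[w_J\mathbf 1_{M=m}]\big|=\binom nm3^{-n}\pi_*\rho_n^n\qquad(m\ge1).$$
For $1\le m\le n$, we have $\mathbb P(M=m)\ge\pi_m\rho_m^m\ge\pi_*\rho_n^n$. By (9),
$$\chi(w)^2\le(4/9)^n\pi_*\rho_n^n\le\xi_n^2 .$$
Apply (2) to $w$ or $-w$, and use (9) again. ∎

### F. Proof of Theorem 3

*1) Part (a).* The $r$th term of the sum in (6) is at most $C^r(er^{s-1}/c_0)^{r/2}$, which is summable. Letting $n\to\infty$ gives $\omega(x)=O(x)$. The choice $x=t^{-1/4}$ gives $\widehat\Psi=O(t^{-1/2})$, and Theorem 1 applies.

For the lower bounds, use Lemma 1 with $n=\lceil\lambda\rceil$ and $w\equiv x$. Then $X\le x$ and $\pi_1x\le\Lambda\le nx$, where $\pi_1\ge c$ by (9). Take $x=1$ and $\gamma=t^{-1/4}$ in (i), and $x=t^{-1/4}$ in (ii). This proves $R,\widehat R\ge ct^{-1/2}$ for *every* reception law.

*2) Part (b).* Put $\alpha=2/(1+s)$. For small $x$, let $n$ be the least integer with $n!\ge x^{-\alpha}$. The sum in (6) is at most $(n!)^{(s-1)/2+o(1)}$, so $\omega(x)\le x^{\alpha-o(1)}$ as $x\to0$. Substitution in (3), with $x=t^{-1/(2+2\alpha)}$ for $\widehat\Psi$, gives
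$$\Psi\le t^{-\min\{1/2,\alpha\}+o(1)},\qquad\widehat\Psi\le t^{-\alpha/(1+\alpha)+o(1)}.$$
Since $\alpha/(1+\alpha)=2/(3+s)$, Theorem 1 gives the upper bounds.

For $s\ge1$, we have $T_{j,r}\le\binom jr(r/j)^r\le e^r$. So (5) forces $\sum_re^r|b_r|=\infty$, and $|b_n|\ge3^{-n}$ for infinitely many $n$. Along these $n$, $\xi_n=(n!)^{-1/\alpha+o(1)}$, and (7) gives $\omega(\xi_n)\ge\xi_n^{\alpha+o(1)}$ for $N\ge2n$.

If $t\in[\xi_n^{-2},2\xi_n^{-2}]$, then $\Psi\ge\omega(\xi_n)^2/\sqrt2\ge t^{-\alpha-o(1)}$. If $t\in[\xi_n^{-2-2\alpha},2\xi_n^{-2-2\alpha}]$, monotonicity of $\omega$ gives
$$\widehat\Psi\ge\min\{\omega(\xi_n)^2,(\xi_n^2t)^{-1}\}\ge t^{-\alpha/(1+\alpha)-o(1)}.$$
In both cases $n=o(\log t)$, so $N\ge\log t$ suffices. Theorem 2 and the bound $R\ge ct^{-1/2}$ complete this part.

*3) Part (c).* Now $T_{j,r}=\binom jrp^{r(j-r)}$, and for large $j$,
$$\epsilon_j:=\sum_{r=1}^{j-1}T_{j,r}\le2\sum_{r\ge1}(jp^{j/2})^r\longrightarrow0 .$$
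By (5), $|b_j/j-1|\le\epsilon_j\max_{r<j}|b_r|/r$. Induction shows that $|b_j|/j$ is bounded, and then that $b_j/j\to1$.

Put $n(x)=\sqrt{2\log(1/x)/\log(1/p)}$ and fix $\epsilon\in(0,1)$. We have $\log(1/\xi_n^2)\sim n^2\log(1/p)$. For small $x$:

- With $n=\lceil(1+\epsilon)n(x)\rceil$, we have $\xi_n\le x$. If $N\ge2n$, (7) gives $\omega(x)\ge e^{-(1+o(1))n\log n}$.
- With $n=\lfloor(1-\epsilon)n(x)\rfloor$, the second term of (6) is at most $x^{1-(1-\epsilon)^2-o(1)}\le x^\epsilon$. This is negligible against $1/n!$, so $\omega(x)\le e^{-(1-o(1))n\log n}$.

Write $Q=\sqrt{\log t/\log(1/p)}\,\log\log t$, and let $\epsilon\to0$. For each fixed $\beta\in(0,1]$ and for $N\ge\log t$, we obtain
$$\omega(t^{-\beta/2})^2=e^{-(\sqrt\beta+o(1))Q}.$$
Both $\Psi$ and $\widehat\Psi$ are at least $\omega(t^{-1/2})^2$. Also $\widehat\Psi\le\omega(t^{-\beta/2})^2+t^{\beta-1}$ for every $\beta<1$. Let $\beta\to1$ and apply Theorems 1 and 2. Their logarithmic factors are $e^{o(Q)}$.

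*4) Part (d).* Consider the vectors $\boldsymbol p_j=(P_{j,1},\dots,P_{j,m_0})\in[0,1]^{m_0}$ for $j\ge1$, with $P_{j,m}=0$ if $m>j$. Suppose that every finite relation $\sum_j\nu_j\boldsymbol p_j=0$ satisfied $\sum_jj\nu_j=0$. Then $\boldsymbol p_j\mapsto j$ would extend to a linear functional on $\mathbb R^{m_0}$ that is unbounded on the unit cube, which is impossible.

Hence there are an integer $n\ge\lambda$ and numbers $\nu_1,\dots,\nu_n\in[-1,1]$, all independent of $N$, such that
$$\sum_j\nu_j\boldsymbol p_j=0,\qquad\sum_jj\nu_j>0 .$$
For $N\ge2n$, put $w_j=\pi_*\nu_j/\pi_j$ for $1\le j\le n$, and $w_j=0$ otherwise. Then $X=0$. By (9), $\Lambda=\pi_*\sum_jj\nu_j$ is bounded below uniformly in $N$. Both parts of Lemma 1 therefore apply, with $\gamma=1$, at every horizon. ∎
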